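# Existence Double Robust Inference on Functionals of Inverse Problems under a One-Sided Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference on a linear functional of the solution to an inverse problem relies on two equations, a primal and a dual, and normally assumes that both can be solved. For general bounded function classes, we construct a confidence interval that is uniformly asymptotically valid when only one of them has a solution. That solution must satisfy a source condition of known order $\beta>0$ and a realizability condition. The procedure is not told which equation is solvable. To measure the price of unsolvability we allow negative source exponents $\beta_h,\beta_q>-1$, with $\beta_h+\beta_q>-1$. Suppose that at least one exponent is negative and that the regularized solutions, suitably rescaled, lie in possibly non-convex classes of critical radius $\delta_n$. We prove that the minimax rate, in the worst case over such classes, is
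$$\max\big\{n^{-1/2},\ \delta_n^{(1+2\beta)/(1+\beta)}\big\}^{(1+\beta_h+\beta_q)/(1+\beta)},\qquad \beta=\max\{\beta_h,\beta_q,0\}.$$
For $\beta>0$ our interval has length of this order without knowing the smaller exponent. Under further growth and variance conditions it is asymptotically a Wald interval.

## 1 Introduction

Instrumental variable (IV) regression, proximal causal inference and missing-data models with shadow variables share a common structure. The target is $\theta_0=\mathbb E[\tilde m(W;h_0)]$, where $\tilde m$ is linear in $h$ and $h_0$ solves a *primal* equation $\mathcal Th=r_0$. Here $\mathcal Th=\mathbb E[h(X)\mid Z]$, and $r_0$ represents a linear functional $q\mapsto\mathbb E[m(W;q)]$. Let $a_0$ represent $h\mapsto\mathbb E[\tilde m(W;h)]$. Debiased inference solves the *dual* equation $\mathcal T^*q=a_0$ as well, and averages the score
$$\tilde m(W;h)+m(W;q)-h(X)q(Z).\tag{1}$$

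Bennett et al. (2023b) discovered that this approach can be made doubly robust to ill-posedness. Suppose the two solutions satisfy source conditions with exponents $\beta_h,\beta_q>0$. Then root-$n$ normal inference requires only that the larger exponent be large enough, relative to the critical radius $\delta_n$ of the function classes. The worse equation may be almost arbitrarily ill-posed. It must, however, have a solution.

This is a substantial demand. An operator range that is not closed is a meager subset of its closure, and solvability fails in elementary cases (Example 2). Without a dual solution, root-$n$ estimation is impossible (Severini and Tripathi, 2012). Yet an estimator that averages (1) over bounded nuisance estimates still reports an interval of length $O(n^{-1/2})$. We ask whether double robustness extends from the degree of ill-posedness to the existence of the solutions.

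**Main contribution.** We show that it does, and we determine the cost. All results assume bounded classes, mean-square continuous moments and a known bound $\delta_n$ on the critical radius.

*Validity.* A single interval has uniform asymptotic coverage whenever one of the two problems satisfies a source condition of known order $\beta>0$, and its Tikhonov solutions and rescaled residuals lie in the classes (Theorem 4). The other problem need not be solvable, and no realizability or source condition is placed on it. For $\beta\le1$, a simpler interval is valid under realizability and closedness conditions of the kind used by Bennett et al. (2023b), again on one unknown side only (Theorem 6).

*Optimal length.* A negative source exponent describes an equation that can be solved only approximately, by functions of growing norm. Let $\beta_h,\beta_q>-1$ and $\gamma=1+\beta_h+\beta_q>0$, with at least one exponent negative. Suppose the regularized solutions lie in the classes after division by their natural scale. Theorem 8 gives the following minimax rates over worst-case, possibly non-convex classes, with no logarithmic gap.

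| Larger exponent | Minimax rate |
|---|---|
| $\beta>0$ | $\max\{n^{-1/2},\delta_n^{(1+2\beta)/(1+\beta)}\}^{\gamma/(1+\beta)}$ |
| $\le0$ | $\delta_n^{\gamma}$ |

In the first row our interval attains this length without knowing the smaller exponent. The rate $n^{-\gamma/(2+2\beta)}$ cannot be beaten even with a known operator, and it is attainable exactly when
$$\delta_n=O(n^{-\alpha}),\qquad\alpha=\frac{1+\beta}{2+4\beta}.\tag{2}$$
Thus the larger exponent alone decides how complex the classes may be. The smaller one affects only the length.

*Normality.* Under growth and variance conditions, the estimator is asymptotically linear and normal, with a variance that may diverge (Theorem 7).

**Main techniques.** We debias the Tikhonov-regularized functional, whose primal and dual solutions always exist. Treating each rescaled residual as a second unknown turns the regularized equation into a strongly monotone system with an exact mixed bias formula. We reduce the regularization bias by extrapolation in the regularization parameter.

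The key step is to write the total bias in terms of the fitted solution of the bad problem, and of its residual tested against functions that come from the good problem. Both are controlled empirically, so the true solution of the bad problem never enters the coverage proof.

## 2 Related Work

**General function classes.** Our estimator builds on the adversarial criterion of Dikkala et al. (2020) and the constrained classes of Bennett et al. (2023b). The inference results of Bennett et al. (2022, 2023b) and Ghassami et al. (2025) use solutions to both equations. So do those of Tan and Syrgkanis (2026), who adapt to unknown positive source exponents. Chernozhukov et al. (2023) allow slower rates for localized functionals, but assume that a debiasing function exists at each bandwidth. The idea that realizability of an auxiliary function can replace closedness appears in Bennett et al. (2023a).

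Shen et al. (2026) drop exact solvability in a different sense. They study least-squares solutions and impose source conditions on the projected primal and dual problems. Our main concern is a right-hand side that lies in the closure of the range but outside the range. In that case no least-squares solution exists either.

**Irregular functionals.** The closest classical result is that of Chen and Pouzo (2015). Their sieve inference is valid whether or not the functional is root-$n$ estimable, provided a designated equation has a unique solution. Carrasco et al. (2007) discuss slow normal limits for spectral estimators, and Breunig and Johannes (2016) obtain minimax and adaptive rates for series estimators. Donoho (1994) and Goldenshluger and Pereverzev (2000) treat known operators. To our knowledge, no earlier work gives inference over general function classes that is robust to which equation is solvable, or the dependence of the irregular minimax rate on the critical radius.

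**Borrowed tools.** The augmented form of the Tikhonov equations is standard in numerical analysis (Saunders, 1995), as is extrapolation of Tikhonov solutions (Groetsch and King, 1979). Adding a bias bound to an interval follows Donoho (1994) and Armstrong and Kolesár (2018). Our lower bound hides a coordinate in a large dictionary, a device familiar from sparse inference (Cai and Guo, 2017).

## 3 Problem Statement and Preliminaries

We observe $2n$ independent copies of $W$, split equally into a training sample and an evaluation sample. The variables $X$ and $Z$ are functions of $W$. Let $\bar{\mathcal H}\subseteq L_2(X)$ and $\bar{\mathcal Q}\subseteq L_2(Z)$ be closed subspaces. Define $\mathcal T:\bar{\mathcal H}\to\bar{\mathcal Q}$ by $\langle q,\mathcal Th\rangle=\mathbb E[q(Z)h(X)]$, so that $\|\mathcal T\|\le1$. Let $r_0\in\bar{\mathcal Q}$ and $a_0\in\bar{\mathcal H}$ represent the expectations of the known linear maps $m$ and $\tilde m$.

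We do not assume that either equation is solvable. For $t>0$ put
$$h_t=(\mathcal T^*\mathcal T+t^2)^{-1}\mathcal T^*r_0,\qquad q_t=(\mathcal T\mathcal T^*+t^2)^{-1}\mathcal Ta_0,\qquad\theta(t)=\langle a_0,h_t\rangle=\langle q_t,r_0\rangle .$$
The target is $\theta_0=\lim_{t\downarrow0}\theta(t)$. If the primal equation is solvable, $h_t$ converges to its minimum norm solution $h_0$, and $\theta_0=\mathbb E[\tilde m(W;h_0)]$. This is the common value over all solutions whenever the functional is identified. Likewise, if the dual equation has minimum norm solution $q_0$, then $\theta_0=\mathbb E[m(W;q_0)]$.

**Example 1 (Proximal causal inference).** The two solutions correspond to the outcome bridge and the treatment bridge (Cui et al., 2024). Either one identifies the treatment effect under a corresponding completeness condition. Our aim is inference that also needs only one of them.

**Example 2 (A weighted mean with no dual solution).** Let $Z$ be uniform on $[0,1)$ and $X=Z+U\bmod1$, where $U$ is independent of $Z$. Suppose the unknown law of $U$ has Fourier coefficients of modulus $\asymp(1+|l|)^{-2}$, as for Laplace noise. Let $\mathbb E[Y-h_0(X)\mid Z]=0$ and $\theta_0=\mathbb E[X(1-X)h_0(X)]$. The coefficients of $a_0(x)=x(1-x)$ also have order $(1+|l|)^{-2}$. A dual solution would have coefficients bounded away from zero, so none exists.

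**Notation and preliminary definitions.** Fix $\beta\ge0$ and let $k=\lceil\beta\rceil+1$. The symbol $\lesssim$ hides constants that depend only on the source exponents. We write $\|\cdot\|$ for the $L_2$ norm, $\mathbb E_n$ and $\|\cdot\|_n$ for training averages and norms, and $\mathbb E_n'$ for evaluation averages. The expectation of a fitted function is taken with the training sample held fixed. Suprema are assumed measurable and minima attained.

We use hypothesis classes $\mathcal H,\mathcal Q$ and test classes $\mathcal G,\mathcal F$, with $\mathcal H\subseteq\mathcal G\subseteq\bar{\mathcal H}$ and $\mathcal Q\subseteq\mathcal F\subseteq\bar{\mathcal Q}$. Each is closed under multiplication by scalars in $[-1,1]$, and none need be convex. Outside Section 7.2 one may take $\mathcal G=\mathcal H$ and $\mathcal F=\mathcal Q$. Let $\mathcal G_k$ and $\mathcal F_k$ consist of the averages of $k+1$ members of $\mathcal G$ and $\mathcal F$, and put
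$$K=\mathcal H\times\mathcal Q,\qquad V=\mathcal G_k\times\mathcal F_k .$$
The next two assumptions are in force throughout.

**Assumption 1 (Boundedness and continuity).** For $g\in\mathcal G$ and $f\in\mathcal F$, the variables $g(X)$, $f(Z)$, $\tilde m(W;g)$ and $m(W;f)$ are bounded by $1$ in absolute value. Moreover $\mathbb E[\tilde m(W;h)^2]\le\|h\|^2$ on $\bar{\mathcal H}$ and $\mathbb E[m(W;q)^2]\le\|q\|^2$ on $\bar{\mathcal Q}$.

**Assumption 2 (Critical radius).** Let $\Phi$ consist of all products of two members of $\mathcal G_k\cup\mathcal F_k$, together with $\tilde m\circ\mathcal G_k$ and $m\circ\mathcal F_k$. For a known $\delta=\delta_n\ge n^{-1/2}$ and independent random signs $\xi_i$,
$$\mathbb E\sup_{\phi\in\Phi,\ \|\phi\|\le\delta}\ \frac1n\sum_{i=1}^n\xi_i\phi(W_i)\le\delta^2 .$$

Products and averages of boundedly many functions change metric entropy only through constants. The usual entropy calculations therefore give $\delta$ the same order as for the original classes. Define
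$$\sigma=\delta^{1/(1+\beta)},\qquad\varepsilon=\sigma^\beta=\delta/\sigma,\qquad\rho=\max\{n^{-1/2},\delta\varepsilon\}.$$
We take $\delta$ small enough that $k\sigma\le1$. Note that $\rho\le\delta\le\varepsilon$.

## 4 Debiasing the Regularized Functional

We work with pairs $v=(v^X,v^Z)\in\bar{\mathcal H}\oplus\bar{\mathcal Q}$. Define
$$Jv=(-\mathcal T^*v^Z,\ \mathcal Tv^X),\qquad M_t=t+J,\qquad A(v)=\langle a_0,v^X\rangle,\qquad R(v)=\langle r_0,v^Z\rangle .$$
The operator $J$ is skew-adjoint. Hence $\langle v,M_tv\rangle=t\|v\|^2$, and $M_t$ is invertible for $t>0$. Also $\langle u,M_tv\rangle=\mathbb E[b_t(W;u,v)]$, where
$$b_t(W;u,v)=u^Zv^X-u^Xv^Z+t\,(u^Xv^X+u^Zv^Z).$$
The *primal and dual paths* are
$$p_t=M_t^{-1}(0,r_0)=\Big(h_t,\ \frac{r_0-\mathcal Th_t}{t}\Big),\qquad d_t=(M_t^*)^{-1}(a_0,0)=\Big(\frac{a_0-\mathcal T^*q_t}{t},\ q_t\Big).$$
When the respective solutions exist, we set $p_0=(h_0,0)$ and $d_0=(0,q_0)$. Our score is
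$$\psi_t(W;p,d)=\tilde m(W;p^X)+m(W;d^Z)-b_t(W;d,p).$$
It reduces to (1) when $p=(h,0)$ and $d=(0,q)$.

**Lemma 1 (Mixed bias).** For $t>0$ and all pairs $p,d$,
$$\mathbb E[\psi_t(W;p,d)]-\theta(t)=A(p-p_t)-\langle d,M_t(p-p_t)\rangle=\langle d_t-d,M_t(p-p_t)\rangle .$$

## 5 The Source Condition and Extrapolation

**Definition 1 (Source exponents).** The primal problem has source exponent $\beta_h>-1$ if $r_0=(\mathcal T\mathcal T^*)^{(1+\beta_h)/2}w$ with $\|w\|\le1$. The dual problem has source exponent $\beta_q>-1$ if $a_0=(\mathcal T^*\mathcal T)^{(1+\beta_q)/2}\tilde w$ with $\|\tilde w\|\le1$.

For $\beta_h\ge0$, the polar decomposition shows that this is the usual condition: the equation is solvable and $h_0=(\mathcal T^*\mathcal T)^{\beta_h/2}w_0$ with $\|w_0\|\le1$. For $\beta_h<0$ there may be no solution. In either case the spectral theorem gives
$$\|p_t\|\le t^{\min(\beta_h,0)}\|w\|,\qquad\|d_t\|\le t^{\min(\beta_q,0)}\|\tilde w\|.\tag{3}$$

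**Definition 2 (One-sided conditions).** Let $\beta>0$. *Condition P* holds if the primal problem has source exponent $\beta$ and $p_t\in K$ for all $t\in[0,1]$. *Condition D* holds if the dual problem has source exponent $\beta$ and $d_t\in K$ for all $t\in[0,1]$.

Condition P asks for more than $h_t\in\mathcal H$, because it also constrains the rescaled residual. On the other hand it involves no closedness assumption, and it says nothing about $a_0$. Source conditions are nested, so $\beta$ may be any lower bound on the true exponent.

Let $L_1,\dots,L_k$ be the Lagrange polynomials for the nodes $1,\dots,k$. Put $c_j=L_j(0)=(-1)^{j-1}\binom kj$, so that $\sum_jc_j=1$.

**Lemma 2 (Extrapolation bias).** Suppose the primal problem has source exponent $\beta>0$. For $\tau>0$ and $0\le t\le k\tau$, let $e=p_t-\sum_{j}L_j(t/\tau)\,p_{j\tau}$. Then $\|e\|\lesssim\tau^\beta$. If $t=0$, then also $\|M_\tau e\|\lesssim\tau^{1+\beta}$.

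## 6 Extrapolated Adversarial Estimator

For $t\in[0,1]$ and a scale $B\ge1$, define the sets of pairs that pass every empirical moment test:
$$\begin{aligned}
\mathcal P_t(B)&=\big\{p\in BK:\ |\mathbb E_n[m(W;v^Z)-b_t(W;v,p)]|\le47B\delta(\|v\|_n+18\delta)\ \text{ for all }v\in V\big\},\\
\mathcal D_t(B)&=\big\{d\in BK:\ |\mathbb E_n[\tilde m(W;v^X)-b_t(W;d,v)]|\le47B\delta(\|v\|_n+18\delta)\ \text{ for all }v\in V\big\}.
\end{aligned}$$
Both contain $0$ once $B\ge\delta^{-2}$.

**Lemma 3 (Constrained classes).** There is a training event $\mathcal E$, of probability at least $1-e^{-n\delta^2}$, on which the following hold for all $t\in[0,1]$ and $B\ge1$.

(a) If $p\in BK$ and $\|M_tp-(0,r_0)\|\le2B\delta$, then $p\in\mathcal P_t(B)$.

(b) If $p\in\mathcal P_t(B)$, then $|R(v)-\langle v,M_tp\rangle|\lesssim B\delta(\|v\|+\delta)$ for all $v\in V$.

(c) If $t>0$, $p_t\in BK$ and $p\in\mathcal P_t(B')$ for some $B'\le B$, then $\|p-p_t\|\lesssim B\delta/t$.

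The same statements hold for $\mathcal D_t$, with $M_t^*$, $(a_0,0)$, $A$ and $d_t$ in place of $M_t$, $(0,r_0)$, $R$ and $p_t$.

Choose $s\in(0,\sigma]$. The default is $s=\rho^{1/(1+\beta)}$. The *nodes* are $s,2s,\dots,ks$ and $\sigma,2\sigma,\dots,k\sigma$. The estimator is defined as follows.

1. Let $\hat B_p$ be the least $B\in\{1,2,4,\dots\}$ for which $\mathcal P_t(B)$ is nonempty at every node.
2. Pick any $\check p_j\in\mathcal P_{j\sigma}(\hat B_p)$ for $j\le k$. Form the pilots $\tilde p_i=\sum_jL_j(is/\sigma)\check p_j$ for $i\le k$.
3. Let $\hat p_i$ minimize $\|p-\tilde p_i\|_n$ over $\mathcal P_{is}(\hat B_p)$.
4. Obtain $\hat B_d$ and $\hat d_1,\dots,\hat d_k$ in the same way from the sets $\mathcal D_t$.
5. Put $\hat\psi=\sum_jc_j\psi_{js}(\cdot\,;\hat p_j,\hat d_j)$, $\ \hat\theta=\mathbb E_n'[\hat\psi]$ and $\hat\varsigma^2=\mathbb E_n'[(\hat\psi-\hat\theta)^2]$.

Finally, with $\hat B=\hat B_p\hat B_d$, define the observable bias allowance
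$$\hat\Delta=\hat B\delta\varepsilon+\big(\|\hat p_1\|_n+\|\hat d_1\|_n\big)s^{1+\beta}.$$
The construction treats the two problems identically.

## 7 Conditions for Valid Inference

### 7.1 Existence Double Robustness

Asymptotic statements refer to arbitrary sequences of laws and classes that satisfy the stated conditions, with $\beta$ fixed and $n\delta_n^2\to\infty$. In particular, coverage is uniform. Let $z_{1-\zeta/2}$ denote the standard normal quantile.

**Theorem 4.** Suppose that Condition P or Condition D holds. There is a constant $C_\beta$, depending only on $\beta$, such that on $\mathcal E$,
$$|\mathbb E[\hat\psi]-\theta_0|\le C_\beta\hat\Delta .\tag{4}$$
The interval
$$I_n=\Big[\hat\theta\pm\Big(z_{1-\zeta/2}\,\frac{\hat\varsigma}{\sqrt n}+(C_\beta+1)\hat\Delta\Big)\Big]$$
satisfies $\liminf_n\Pr(\theta_0\in I_n)\ge1-\zeta$. If $\sqrt n\hat\Delta/\hat\varsigma\to0$ in probability, then $\sqrt n(\hat\theta-\theta_0)/\hat\varsigma\Rightarrow N(0,1)$.

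Any diverging sequence may replace $C_\beta$ without affecting coverage. If the classes suit the other problem poorly, its fitted scale grows and the interval widens. If they suit it well, the interval is short.

**Corollary 5 (Length).** Suppose that Condition P holds and $s=\rho^{1/(1+\beta)}$. Suppose also that, for some $B\ge1$ and every node $t$, the pair $d_t$ is within distance $B\delta$ of a member of $BK$. Then $I_n$ has length $\lesssim B\rho$ on $\mathcal E$. The same holds with the two problems interchanged.

### 7.2 Guarantees under Closedness

For $\beta\le1$, closedness can replace the assumption on the path. We modify the estimator as follows.

- If some $(h,0)$ belongs to $\mathcal P_0(1)$, let $\hat p_1$ be such a pair of least empirical norm, and set $\hat B_p=1$.
- Otherwise let $\hat B_p$ be the least $B\in\{1,2,4,\dots\}$ with $\mathcal P_s(B)\ne\emptyset$, and take any $\hat p_1\in\mathcal P_s(\hat B_p)$.

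Define $\hat d_1$ and $\hat B_d$ likewise, first trying pairs $(0,q)\in\mathcal D_0(1)$. Use the score $\hat\psi=\psi_s(\cdot\,;\hat p_1,\hat d_1)$, and define $\hat\theta,\hat\varsigma,\hat\Delta,I_n$ as before.

**Theorem 6.** Let $0<\beta\le1$. Suppose that at least one of the following holds.

- (P′) The primal problem has source exponent $\beta$, $h_0\in\mathcal H$, and $\mathcal T\mathcal H\subseteq\mathcal F$.
- (D′) The dual problem has source exponent $\beta$, $q_0\in\mathcal Q$, and $\mathcal T^*\mathcal Q\subseteq\mathcal G$.

Then the conclusions of Theorem 4 hold for the modified estimator. So does Corollary 5, with P′ in place of P.

**Comparison with Bennett et al. (2023b).** Up to symmetrizing the classes, P′ and D′ are the two halves of their source, realizability and closedness assumptions. They require both halves, with a positive exponent on each side. We require one. If the other equation also has a solution in its class, then on $\mathcal E$ the modified estimator averages the ordinary score (1). With the default $s$ its interval then has root-$n$ length under (2), which has the same exponent as their requirement for $\beta\le1$.

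### 7.3 Asymptotic Normality

Suppose that Condition P holds; the other case is symmetric. Let $\bar q=\sum_jc_jq_{js}$ and
$$\varphi_n(W)=\tilde m(W;h_0)+m(W;\bar q)-\bar q(Z)h_0(X),\qquad\varsigma_n^2=\operatorname{Var}\varphi_n(W).$$

**Theorem 7.** Suppose that Condition P holds and that $d_t\in B_nK$ at every node, where $B_n\ge1$. Assume
$$B_n\big(\sqrt n\,\delta\varepsilon+\delta/s+s\big)+(1+\|d_s\|)\sqrt n\,s^{1+\beta}=o(\varsigma_n).\tag{5}$$
Then the estimator of Section 6 satisfies
$$\frac{\sqrt n(\hat\theta-\theta_0)}{\varsigma_n}=\frac{\sqrt n\,\mathbb E_n'[\varphi_n-\theta_0]}{\varsigma_n}+o_p(1)\Rightarrow N(0,1).$$
Moreover $\hat\varsigma/\varsigma_n\to1$ and $\sqrt n\hat\Delta/\hat\varsigma\to0$ in probability.

Suppose that $B_n=O(\varsigma_n)$ and $\delta_n=o(n^{-\alpha})$, with $\alpha$ as in (2). Then (5) holds whenever $\delta\varepsilon\ll s^{1+\beta}\ll n^{-1/2}$, because $\delta/s\le\delta\varepsilon/s^{1+\beta}$. The theorem also allows $B_n$ to exceed $\varsigma_n$ by a power of $n$.

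**Example 2, continued.** Let $|Y|\le1$, and let $\mathbb E[(Y-h_0(X))^2\mid Z]$ be bounded away from zero. Take all four classes to be one ball of the first-order periodic Sobolev space whose members are bounded by $1$. We may then take $\delta\asymp n^{-1/3}$. If $h_0$ lies in this ball and has source exponent $\beta>0$, then Condition P holds and $I_n$ is valid. If $\beta>5/2$ and $s^{1+\beta}=1/(\sqrt n\log n)$, then (5) holds too. The Wald interval is then valid, and its length has order $n^{-(3+4\beta)/(8+8\beta)}$ up to a logarithmic factor. Appendix E verifies these claims.

## 8 Minimax Rates for Negative Source Exponents

Fix $\beta_h,\beta_q>-1$ with $\min(\beta_h,\beta_q)<0$ and $\gamma=1+\beta_h+\beta_q>0$. Put $\beta=\max(\beta_h,\beta_q,0)$.

Given the classes and moments, let $\mathcal M$ be the set of laws that satisfy Assumptions 1 and 2, have these source exponents, and obey
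$$p_t\in t^{\min(\beta_h,0)}K,\qquad d_t\in t^{\min(\beta_q,0)}K,\qquad0<t\le1 .$$
On a side with a positive exponent we also require the solution itself to lie in its class. The scales are exactly those in (3). Appendix F shows that $\theta_0$ exists throughout $\mathcal M$, even if neither equation has a solution.

**Theorem 8.** There are constants $c,C>0$, depending only on $(\beta_h,\beta_q)$, for which the following hold.

(a) For any classes and moments, the estimator of Section 6 with $s=\rho^{1/(1+\beta)}$ satisfies, for all $x\ge1$,
$$\sup_{\mathcal M}\Pr\big(|\hat\theta-\theta_0|>Cx\,\rho^{\gamma/(1+\beta)}\big)\le e^{-n\delta^2}+x^{-2}.$$
If $\beta>0$, then Theorem 4 applies throughout $\mathcal M$, and $I_n$ has length at most $C\rho^{\gamma/(1+\beta)}$ on $\mathcal E$.

(b) Let $W=(X,Z,Y,\tilde Y)$, $m(W;q)=Yq(Z)$ and $\tilde m(W;h)=\tilde Yh(X)$, with full $L_2$ spaces. Whenever $Cn^{-1/2}\le\delta\le c$, there are a sample space and classes such that every estimator $\tilde\theta$ satisfies
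$$\sup_{\mathcal M}\Pr\big(|\tilde\theta-\theta_0|\ge c\,\rho^{\gamma/(1+\beta)}\big)\ge1/4 .$$
If $\beta>0$, the bound with $n^{-1/2}$ in place of $\rho$ holds even when the law of $(X,Z)$ is known.

Since $\gamma<1+\beta$, no interval of length $O(n^{-1/2})$ can have limiting worst-case coverage above $3/4$ in the models of part (b). This includes every Wald interval built from (1) with uniformly bounded moments and nuisances.

**Remark (Scope).** The lower bound is a worst case over classes and uses non-convex ones. Particular classes may allow faster rates. The procedure takes $\beta$ and $\delta$ as inputs, and we make no claim about its running time.

## Appendix A: Preliminary Lemmas

We use Theorem 2.1 of Bartlett et al. (2005) in the following form. Consider a class of $[-1,1]$-valued functions with variances at most $r$ and expected Rademacher complexity $\mathfrak R$. With probability at least $1-e^{-x}$,
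$$\sup_\phi(\mathbb E-\mathbb E_n)\phi\le4\mathfrak R+\sqrt{2rx/n}+8x/(3n).$$
Write $\|v\|_\delta=\max(\|v\|,\delta)$.

**Lemma 9 (Localized concentration).** There is an event $\mathcal E$, of probability at least $1-e^{-n\delta^2}$, on which
$$|(\mathbb E_n-\mathbb E)\phi|\le9\delta\|\phi\|_\delta\qquad\text{for all }\phi\in\Phi,\tag{6}$$
$$\|v\|_\delta\le\|v\|_n+18\delta\le23\|v\|_\delta\qquad\text{for all }v\in V.\tag{7}$$

*Proof.* Apply the cited bound to the symmetric class $\{\phi\in\Phi:\|\phi\|\le\delta\}$, with $r=\delta^2$ and $x=n\delta^2$. Its right side is below $9\delta^2$. If $\|\phi\|>\delta$, apply the result to $\delta\phi/\|\phi\|\in\Phi$. This proves (6).

Applying (6) to $(v^X)^2$ and $(v^Z)^2$ gives $\big|\|v\|_n^2-\|v\|^2\big|\le18\delta\|v\|_\delta$. Both inequalities in (7) follow. ∎

Call $v$ a *short combination* if it is a linear combination of at most $k+1$ members of $K$ with coefficients $\lesssim1$ in absolute value. Such a $v$ lies in a constant multiple of $V$. Hence (7) and Lemma 3(b) apply to it, with larger constants.

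Exchanging $(X,\tilde m,\mathcal H,\mathcal G)$ with $(Z,m,\mathcal Q,\mathcal F)$ exchanges $M_t$ with $M_t^*$ and $p_t$ with $d_t$. It leaves the target, the score and $\hat\Delta$ unchanged. It therefore suffices to prove each statement for one side.

## Appendix B: Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* We have $\mathbb E\psi_t=A(p)+R(d)-\langle d,M_tp\rangle$. Substituting $R(d)=\langle d,M_tp_t\rangle$ and $\theta(t)=A(p_t)$ gives the first equality. The second follows from $A(v)=\langle d_t,M_tv\rangle$. ∎

*Proof of Lemma 2.* For imaginary $x$, the expression
$$\frac1{t+x}\Big(1-\prod_{j=1}^k\frac{j\tau-t}{j\tau+x}\Big)$$
is a polynomial in $t$ of degree at most $k-1$, and it equals $1/(j\tau+x)$ at $t=j\tau$. Hence
$$1-\sum_jL_j(t/\tau)\frac{t+x}{j\tau+x}=\prod_j\frac{j\tau-t}{j\tau+x}.\tag{8}$$
Substitute the skew-adjoint operator $J$ for $x$ and apply both sides to $p_t$. Since $M_tp_t=(0,r_0)$ for all $t\ge0$, we obtain
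$$e=\prod_j\big[(j\tau-t)M_{j\tau}^{-1}\big]p_t .$$

Let $|J|=(J^*J)^{1/2}$. Then $p_0=|J|^\beta(w_0,0)$. For $t>0$ we have $p_t=M_t^{-1}Jp_0$, where $M_t^{-1}J$ is a contraction that commutes with the other factors. The spectral theorem gives
$$\|e\|\le(k\tau)^k\sup_{y\ge0}\frac{y^\beta}{(\tau^2+y^2)^{k/2}}\le k^k\tau^\beta .$$
For $t=0$, multiplication by $M_\tau$ cancels one inverse. Since $\beta\le k-1$,
$$\|M_\tau e\|\le k!\,\tau^k\sup_{y\ge0}\frac{y^\beta}{(\tau^2+y^2)^{(k-1)/2}}\le k!\,\tau^{1+\beta}.\qquad∎$$

*Proof of Lemma 3.* Let $p\in BK$ and $v\in V$. The function $b_t(\cdot\,;v,p/B)$ is a sum of four members of $\Phi$, each of norm at most $\|v\|$. By (6) and Assumption 1,
$$|(\mathbb E_n-\mathbb E)[m(W;v^Z)-b_t(W;v,p)]|\le45B\delta\|v\|_\delta .$$
The population mean is $R(v)-\langle v,M_tp\rangle$. Together with (7), this gives (a) and (b).

For (c), take $v=(p_t-p)/((k+1)B)\in V$. Then
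$$R(v)-\langle v,M_tp\rangle=\langle v,M_t(p_t-p)\rangle=(k+1)Bt\|v\|^2 .$$
Part (b) yields $t\|v\|^2\lesssim\delta(\|v\|+\delta)$. As $t\le1$, we get $\|v\|\lesssim\delta/t$. ∎

## Appendix C: Proofs of Theorem 4 and Corollary 5

Assume Condition P and work on $\mathcal E$.

**The solvable side.** By Lemma 3(a), $p_t\in\mathcal P_t(1)$ at every node. Thus $\hat B_p=1$ and $\hat B=\hat B_d$. Lemma 3(c) gives $\|\check p_j-p_{j\sigma}\|\lesssim\delta/\sigma=\varepsilon$. Lemma 2 with $\tau=\sigma$ then gives
$$\|\tilde p_i-p_{is}\|\lesssim\varepsilon+\sigma^\beta=2\varepsilon .$$
By construction, $\|\hat p_i-\tilde p_i\|_n\le\|p_{is}-\tilde p_i\|_n$. Both differences are short combinations, so (7) and $\delta\le\varepsilon$ imply
$$\|\hat p_i-p_{is}\|\lesssim\varepsilon .\tag{9}$$

**Estimation bias.** Let $D_j(v)=A(v)-\langle\hat d_j,M_{js}v\rangle$. We know that $\hat d_j\in\mathcal D_{js}(\hat B)$. By the dual version of Lemma 3(b), every short combination $v$ satisfies
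$$|D_j(v)|\lesssim\hat B\delta(\|v\|+\delta).\tag{10}$$
Put $e=p_0-\sum_jc_jp_{js}$. Since $\theta_0=A(p_0)$, Lemma 1 gives
$$\mathbb E[\hat\psi]-\theta_0=\sum_jc_jD_j(\hat p_j-p_{js})-A(e).$$
By (9) and (10), the sum is $\lesssim\hat B\delta\varepsilon$ in absolute value.

**Regularization bias.** The pair $e$ is itself a short combination, and
$$A(e)=D_1(e)+\langle\hat d_1,M_se\rangle .$$
Lemma 2 with $\tau=s$ gives $\|e\|\lesssim s^\beta\le\varepsilon$ and $\|M_se\|\lesssim s^{1+\beta}$. Therefore
$$|A(e)|\lesssim\hat B\delta\varepsilon+\|\hat d_1\|s^{1+\beta}.$$
Finally, $\|\hat d_1\|\le\|\hat d_1\|_n+18\hat B\delta$ by (7), and $s^{1+\beta}\le\varepsilon$. This proves (4).

**Coverage.** Condition on a training sample in $\mathcal E$, and let $\varsigma^2=\operatorname{Var}\hat\psi$. Assumption 1 gives $|\hat\psi|\lesssim\hat B$. There are two cases.

*Case 1: $\varsigma\ge\hat B\delta$.* The Berry–Esseen error for $\sqrt n(\hat\theta-\mathbb E\hat\psi)/\varsigma$ is $\lesssim\hat B/(\varsigma\sqrt n)\le(n\delta^2)^{-1/2}$. The variable $\mathbb E_n'[(\hat\psi-\mathbb E\hat\psi)^2]/\varsigma^2$ has mean $1$ and variance $\lesssim1/(n\delta^2)$. The variable $(\hat\theta-\mathbb E\hat\psi)^2/\varsigma^2$ has mean $1/n$. Hence $\hat\varsigma/\varsigma\to1$ in probability and $\sqrt n(\hat\theta-\mathbb E\hat\psi)/\hat\varsigma\Rightarrow N(0,1)$, uniformly over such training samples. By (4), conditional coverage is at least $1-\zeta-o(1)$.

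*Case 2: $\varsigma<\hat B\delta$.* By Chebyshev's inequality, $|\hat\theta-\mathbb E\hat\psi|\le\hat B\delta^2\le\hat\Delta$ with probability at least $1-1/(n\delta^2)$. By (4), conditional coverage tends to one uniformly.

Since $\Pr(\mathcal E)\to1$, the coverage claim follows.

**Normality.** In Case 2 we have $\mathbb E\hat\varsigma^2\le\hat B^2\delta^2$ and $n\hat\Delta^2\ge n\hat B^2\delta^4$. By Markov's inequality, $\hat\varsigma\le\sqrt n\hat\Delta$ with conditional probability at least $1-1/(n\delta^2)$. So if $\sqrt n\hat\Delta/\hat\varsigma\to0$ in probability, Case 2 has vanishing probability. The limit from Case 1, together with (4), proves the last claim. ∎

*Proof of Corollary 5.* Since $\|M_t^*\|\le2$, Lemma 3(a) shows that $\mathcal D_t(B')$ is nonempty at every node for every $B'\ge B$. Thus $\hat B\le2B$. By boundedness, $\hat\varsigma$, $\|\hat p_1\|_n$ and $\|\hat d_1\|_n$ are all $\lesssim B$. The length is therefore $\lesssim B(n^{-1/2}+\delta\varepsilon+s^{1+\beta})\lesssim B\rho$. ∎

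## Appendix D: Proof of Theorem 6

Assume P′ and work on $\mathcal E$. By Lemma 3(a), $p_0\in\mathcal P_0(1)$. Hence $\hat B_p=1$ and $\hat p_1=(\hat h,0)$, with $\|\hat h\|_n\le\|h_0\|_n$. The source condition and Hölder's inequality for the spectral measure give
$$|\langle h_0,g\rangle|\le\|\mathcal Tg\|^\beta\|g\|^{1-\beta}\qquad\text{for all }g\in\bar{\mathcal H}.\tag{11}$$

**The solvable side.** Let $u=\hat h-h_0$. Here $k=2$, and closedness gives $(0,\mathcal Tu/3)\in V$. Lemma 3(b) then yields $\|\mathcal Tu\|\lesssim\delta$.

Next, $\mathbb E_n[u(\hat h+h_0)]\le0$ and $u(\hat h+h_0)/9\in\Phi$. By (6),
$$\|u\|^2+2\langle h_0,u\rangle\lesssim\delta(\|u\|+\delta).$$
With (11) this gives $\|u\|^2\lesssim\delta^\beta\|u\|^{1-\beta}+\delta\|u\|+\delta^2$. Thus $\|u\|\lesssim\varepsilon$.

**Bias.** Write $\hat d_1=(\hat g,\hat q)$ and $D(v)=A(v)-\langle\hat d_1,M_sv\rangle$. Since $R(\hat d_1)=\langle\hat d_1,Jp_0\rangle$,
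$$\mathbb E[\hat\psi]-\theta_0=D\big((u,0)\big)-s\langle\hat g,h_0\rangle .$$

Suppose first that $\hat d_1$ was chosen from $\mathcal D_0(1)$, so that $\hat g=0$. Then the bias equals $A((u,0))-\langle\hat d_1,M_0(u,0)\rangle$. By Lemma 3(b), its absolute value is $\lesssim\delta\varepsilon$.

Otherwise $\hat d_1\in\mathcal D_s(\hat B)$, and Lemma 3(b) gives $|D((u,0))|\lesssim\hat B\delta\varepsilon$. For the second term, take $v=(0,\mathcal T\hat g/\hat B)\in V$. Then
$$D(v)=\hat B\|v\|^2-s\langle\hat q,v^Z\rangle .$$
Lemma 3(b) now implies $\|\mathcal T\hat g\|\lesssim s\|\hat d_1\|+\hat B\delta$. By (11),
$$s|\langle\hat g,h_0\rangle|\lesssim s^{1+\beta}\big(\|\hat d_1\|+\hat B\delta/s\big)\le s^{1+\beta}\|\hat d_1\|+\hat B\delta\varepsilon .$$

Passing to the empirical norm by (7) proves (4). The coverage and normality arguments of Appendix C use only (4), $|\hat\psi|\lesssim\hat B$ and $\hat\Delta\ge\hat B\delta^2$, so they apply unchanged. Under the hypothesis of Corollary 5, both branches give $\hat B\le2B$, and the length bound follows as before. ∎

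## Appendix E: Proof of Theorem 7 and Details of Example 2

Work on $\mathcal E$. Lemma 3(a) and (c) give $\hat B\le2B_n$ and $\|\hat d_j-d_{js}\|\lesssim B_n\delta/s$. Also
$$\|p_t-p_0\|=\|tM_t^{-1}p_0\|\le t^{\min(\beta,1)} .$$
Combining this with (9) gives $\|\hat p_j-p_0\|\lesssim\varepsilon+s$.

The difference $\hat\psi-\varphi_n$ is the sum, with weights $c_j$, of
$$\tilde m(W;\hat p_j^X-h_0)+m(W;\hat d_j^Z-q_{js})-b_{js}(W;\hat d_j,\hat p_j-p_0)-b_{js}(W;\hat d_j-d_{js},p_0)-js\,d_{js}^Xh_0 .$$
By Assumption 1, (5) and $\sqrt n\delta\ge1$,
$$\|\hat\psi-\varphi_n\|\lesssim B_n(\varepsilon+s+\delta/s)=o(\varsigma_n).$$
Using (7) and $s^\beta\le\varepsilon$, we also have
$$\hat\Delta\lesssim B_n\delta\varepsilon+(1+\|d_s\|)s^{1+\beta}=o(\varsigma_n/\sqrt n).$$

Since $\mathbb E\varphi_n=\theta_0$, Chebyshev's inequality and (4) give the expansion. Furthermore $\varsigma/\varsigma_n\to1$. Condition (5) implies $\varsigma_n\gg B_n\delta$, because $\sqrt n\varepsilon\ge1$. So Case 1 of Appendix C eventually applies, and it gives the remaining claims. ∎

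**Example 2.** The Sobolev ball has sup-norm entropy $O(1/u)$ at resolution $u$, and so does $\Phi$. The entropy integral gives $\delta\asymp n^{-1/3}$.

The operator $\mathcal T$ is diagonal in the Fourier basis. At each frequency, both components of $p_t$ are bounded in modulus by the coefficient of $h_0$. Hence $p_t\in K$, and Condition P holds.

At frequency $l$, the pair $d_t$ has size $\asymp\min\{1,1/(tl^2)\}$. Its component $q_t$ has size $\asymp1$ for $|l|\le t^{-1/2}$. Thus $\|d_s\|\asymp\|q_s\|\asymp s^{-1/4}$, and we may take $B_n\asymp s^{-3/4}$.

To bound the variance below, take real parts in (8) with $t=0$, $\tau=1$ and $x=iy$:
$$\sum_j\frac{c_jy^2}{j^2+y^2}=1-\operatorname{Re}\prod_j\frac j{j+iy}\ge1-(1+y^2)^{-1/2}\ge\frac{y^2}{2(1+y^2)}.$$
By the spectral theorem, $\|\bar q\|\ge\|q_s\|/2$. Also $\|\bar q\|\lesssim\|d_s\|$. The conditional variance bound then gives $\varsigma_n\asymp s^{-1/4}$.

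The last term of (5) is $O(\varsigma_n/\log n)$. It remains to check that
$$s^{-1/2}\big(n^{(1-\beta)/(6+6\beta)}+n^{-1/3}/s+s\big)\to0 ,$$
which holds for $\beta>5/2$.

## Appendix F: Proof of Theorem 8

Throughout, $s=\rho^{1/(1+\beta)}$, so the claimed rate is $s^\gamma$. Note that $\delta\le s\le\sigma$. By symmetry assume $\beta_h\ge\beta_q$, so that $\beta_q<0$.

**Existence of the target.** Write $\mathcal T=U|\mathcal T|$ for the polar decomposition. Then
$$\theta(t)=\big\langle\tilde w,\ |\mathcal T|^{\gamma+2}(|\mathcal T|^2+t^2)^{-1}U^*w\big\rangle .$$
Hence $\theta_0=\langle\tilde w,|\mathcal T|^\gamma U^*w\rangle$ exists, and $|\theta(t)-\theta_0|\le t^{\min(\gamma,2)}$.

**Upper bound.** Suppose $\beta>0$. Then Condition P holds, and $d_t\in s^{\beta_q}K$ at every node. By (4) and Corollary 5 with $B=s^{\beta_q}$, the bias and the length are $\lesssim s^{\beta_q}\rho=s^\gamma$ on $\mathcal E$.

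Suppose $\beta=0$. Then $k=1$ and $s=\sigma=\rho=\delta$. On $\mathcal E$ we have $\hat B_p\le2\delta^{\beta_h}$ and $\hat B_d\le2\delta^{\beta_q}$. Also $\hat p_1-p_\delta\in4\delta^{\beta_h}V$. Lemmas 1 and 3(b) give
$$|\mathbb E\hat\psi-\theta(\delta)|\lesssim\delta^{\beta_q}\cdot\delta\cdot\delta^{\beta_h}=\delta^\gamma,$$
and $|\theta(\delta)-\theta_0|\le\delta^\gamma$.

In both cases the conditional standard deviation of $\hat\theta$ is $\lesssim\hat B/\sqrt n\lesssim s^\gamma$. Chebyshev's inequality proves (a).

**Lower bound: construction.** We choose small positive constants $c_0$, then $c_1\le1/2$, then $c_2$. Let $N=\lceil e^{c_0n\delta^2}\rceil$. Let $X=(X_0,\dots,X_N)$, $Z=(Z_0,\dots,Z_N)$ and $Y$ have entries in $\{\pm1\}$. Set $\tilde Y=aX_0$, where $a=c_2s^{1+\beta_q}$. Take
$$\mathcal H=\mathcal G=\{u_0X_0+u_1X_l:\ |u_0|+|u_1|\le1,\ 1\le l\le N\},$$
and define $\mathcal Q=\mathcal F$ in the same way from $Z$.

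All densities are with respect to the uniform measure. For parameters $r_1,r_2,\kappa_1,\kappa_2$ specified below, put
$$\pi_0=1+sX_0Z_0+r_1YZ_0,\qquad\pi_l=1+\sigma X_lZ_l,\qquad\Gamma_l=\kappa_1Z_0X_l+\kappa_2Z_lX_0+r_2YZ_l .$$
Let $P_*$ have density $\prod_{j=0}^N\pi_j$. For $1\le l\le N$, let $P_l$ have density $(\pi_0\pi_l+\Gamma_l)\prod_{j\ne0,l}\pi_j$. For small $c$ and $c_2$, all parameters are at most $1/20$. Then each factor, and each product $\pi_0\pi_l$, is at least $1/2$.

Under $P_l$, both $X$ and $Z$ are uniform. Direct integration shows that $\mathcal T$ maps $\operatorname{span}(X_0,X_l)$ into $\operatorname{span}(Z_0,Z_l)$, and that $\mathcal T^*$ maps it back. In these orthonormal bases,
$$\mathsf T=\begin{pmatrix}s&\kappa_1\\\kappa_2&\sigma\end{pmatrix},\qquad r_0=\binom{r_1}{r_2},\qquad a_0=\binom a0,\qquad\theta_0=a\,\frac{\sigma r_1-\kappa_1r_2}{s\sigma-\kappa_1\kappa_2}.\tag{12}$$
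The law $P_*$ is the case $\kappa_1=\kappa_2=r_2=0$.

**Lower bound: membership in $\mathcal M$.** Assumption 1 is immediate.

Each $\phi\in\Phi$ is a multilinear polynomial of degree at most two in $O(1)$ of the signs. Under each law above, the joint density of those signs is bounded below by a constant. So the coefficients of $\phi$ have $\ell_1$ norm $\lesssim\|\phi\|$. There are at most $(2N+4)^2$ monomials. By the maximal inequality for finitely many bounded functions, the left side of Assumption 2 is $\lesssim\delta\sqrt{\log(2N+4)/n}$. This is at most $\delta^2$ when $c_0$ is small and $n\delta^2$ is large.

We will always have $0\le\kappa_1,\kappa_2\le c_1\delta\le s/2$. The least singular value of $\mathsf T$ is then at least $s/2$, and so
$$\|\tilde w\|\le a(2/s)^{1+\beta_q}\le2c_2\le1/2 .$$
Both paths stay in the two-dimensional spans, where the $\ell_1$ norm is at most $\sqrt2$ times the $\ell_2$ norm. By (3), the law therefore belongs to $\mathcal M$ as soon as $\|w\|\le1/2$.

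**Lower bound: indistinguishability.** Let $\Lambda_l=dP_l/dP_*=1+\Gamma_l/(\pi_0\pi_l)$. For $l\ne l'$ we have $\mathbb E_*[\Lambda_l\Lambda_{l'}]=1$, because $\Gamma_l$ sums to zero over $(X_l,Z_l)$. Also
$$\mathbb E_*[\Lambda_l^2]\le1+2(\kappa_1^2+\kappa_2^2+r_2^2).$$
We will always have $0\le r_2\le c_2\delta$. For $c_1,c_2$ small relative to $c_0$, it follows that
$$\chi^2\Big(\frac1N\sum_lP_l^{2n},\ P_*^{2n}\Big)\le\frac1N\exp\{4n(\kappa_1^2+\kappa_2^2+r_2^2)\}\le1 .$$
The total variation distance is thus at most $1/2$. All the $P_l$ share one value of $\theta_0$. By Le Cam's testing argument, every estimator errs by at least half the gap in $\theta_0$, with probability at least $1/4$, under one of these laws. It remains to choose the parameters.

*Case 1: $\beta>0$ and $\rho=\delta\varepsilon$.* Take $r_1=\kappa_2=0$, $\kappa_1=c_1\delta$ and $r_2=c_2\delta$. Under $P_*$ we have $w=0$.

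Under $P_l$, let $\lambda$ be the least singular value of $\mathsf T$, with unit left and right singular vectors $u$ and $v$. Then $\lambda\le s\le\sigma/2$ for small $\delta$. The second coordinates of $\mathsf Tv=\lambda u$ and $\mathsf T^\top u=\lambda v$ read
$$\sigma v_2=\lambda u_2,\qquad\kappa_1u_1+\sigma u_2=\lambda v_2 .$$
These imply $|u_2|\le2\kappa_1/\sigma$. The other singular value is at least $\sigma$. Using $\sigma^{1+\beta}=\delta$ and $s^{1+\beta}=\delta^2/\sigma$, we get
$$\|w\|\le r_2\Big(\sigma^{-(1+\beta)}+\frac{2\kappa_1}\sigma\Big(\frac2s\Big)^{1+\beta}\Big)=c_2\big(1+2^{2+\beta}c_1\big)\le\frac12 .$$
By (12), the gap is $a\kappa_1r_2/(s\sigma)=c_1c_2^2s^\gamma$.

*Case 2: $\beta=0$.* Here $s=\sigma=\delta$. Take $\kappa_1=\kappa_2=c_1\delta$, $r_1=c_2\delta^{1+\beta_h}$ and $r_2=0$. Under every law, $\|w\|\le r_1(2/\delta)^{1+\beta_h}\le2c_2\le1/2$. By (12), the gap is
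$$\frac{ar_1}\delta\cdot\frac{c_1^2}{1-c_1^2}\ge c_1^2c_2^2\,\delta^\gamma .$$

*Case 3: $\beta>0$ and $\rho=n^{-1/2}$.* Compare two laws of the form $P_*$, one with $r_1=0$ and one with $r_1=c_2n^{-1/2}$. Both have $\|w\|\le c_2$. The $\chi^2$ divergence between their $2n$-fold products is at most $e^{4c_2^2}-1\le1$. The gap is $ar_1/s=c_2^2s^\gamma$, and Le Cam's argument applies again.

The two laws in Case 3 give $(X,Z)$ the same distribution. With $s=n^{-1/(2+2\beta)}$ they belong to $\mathcal M$ for every admissible $\delta$, since $\kappa_1=\kappa_2=0$. This proves the last assertion of (b). ∎
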